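# A Sharp Convergence Time for the Hartree-Fock Gradient Flow from Random Orbitals in a Class of Lattice Insulators

Claude

*Autonomous unpublished manuscript*

We study the $L^2$ gradient flow of Alouges and Audouze for periodic lattice Hartree-Fock models with finite-range interactions, started from $N$ random complex orbitals in a large supercell. The Fock operator first follows a deterministic annealing equation posed on one unit cell. If this equation converges to a stable insulating solution with gap $g$, we prove that, with probability tending to one, the flow converges to the corresponding exact supercell solution, with an abrupt transition at time $g^{-1}\log N$. For reduced Hartree-Fock insulators with a positive semidefinite interaction of any strength, we verify the hypothesis on nearest-neighbor chains and on lattices with two coupled sites per cell, and the limit is the ground state. The theorem also covers an example with non-global local minima in every supercell. Under the same hypothesis, the triangular flow separates each isolated group of lowest bands within a time set by its own gap.

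*Keywords: quantum chemistry; gradient flows; Hartree-Fock equations; random initialization; thermodynamic limit*

## I. INTRODUCTION

The Hartree-Fock ground state minimizes a nonconvex energy over $N$ orthonormal orbitals. Alouges and Audouze [1] proposed to compute it by following a gradient flow, with no self-consistent updates. They also introduced a triangular variant, which separates clusters of eigenvalues. They presented reliability as the main advantage of the method and tested it on periodic systems with up to five electrons per cell. For large systems, reliability raises two questions: which solution does the flow reach when no good initial guess is available, and how does the time needed grow with $N$?

For a linear eigenvalue problem the flow can be solved explicitly [2]. In the nonlinear case, gradient methods converge to a critical point [3], their local rates are understood [4], and they generically avoid strict saddles [5]. Convergence from random orbitals is observed numerically [6]. These results neither identify the limit nor bound the time in terms of $N$, and there are real obstacles to doing so. The minimization problem is NP-hard [7], and gradient descent from a random point can take exponential time even when every local minimum is global [8]. Quantitative global results exist for some rank-one problems such as phase retrieval [9]. High-dimensional limits of Oja-type flows of large rank have been studied in learning theory [10, 11]. We know of no earlier result giving the exact limit and the convergence time for a self-consistent problem with a growing number of orbitals.

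In this article we obtain such a result for periodic lattice models with finite-range interactions. Random orbitals behave locally like a state at infinite temperature, which the flow then cools. The cooling is described by a deterministic equation on the unit cell, which we call the annealed flow. Suppose that the annealed flow converges to a stable insulator with self-consistent gap $g$. Then the true flow converges to that solution, and its last wrong orbital is corrected at time $(1+o(1))g^{-1}\log N$. No smallness of the interaction is assumed. We prove the hypothesis for several families of convex models at all coupling strengths, and for models with exchange at weak coupling.

The first stage of the proof uses the deterministic equivalent of a random projector, which is known in randomized linear algebra [12]. Its thermal interpretation resembles that of thermal pure states [13]. This description controls the orbitals only up to a vanishing fraction, whereas a single localized excitation can trap the flow forever. The main work is to show that the remaining excitations stay delocalized, and then to determine when the last one disappears, although the Fock operator depends on the random initial data. Delocalization plays the role that incoherence plays in [9]. The last step adapts the Gaussian integration by parts of random matrix theory [14].

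Section II describes the model and states the results. Section III proves the main theorem, starting from the linear case. Section IV treats the triangular flow. Section V proves the convergence criterion for the annealed flow and gives the example with non-global minima.

## II. GRADIENT FLOWS FOR PERIODIC SYSTEMS

### A. The Hartree-Fock Equations in a Supercell

The set of sites is $\mathbb Z^d\times\{1,\dots,b\}$, and $|x-y|$ is the distance between the cells of $x$ and $y$. A periodic operator $A$ has $b\times b$ Bloch matrices $A(k)$. Its trace per cell is $\operatorname{Tr}A=\int\operatorname{tr}A(k)\,dk$, with $dk$ normalized.

Let $h$ be a periodic Hermitian operator of finite range. The interaction is a linear map
$$W(A)_{xy}=\sum_{x',y'}w_{xy,x'y'}A_{x'y'},$$
whose coefficients are periodic and vanish unless the four sites lie within a fixed distance $r$ of each other. We assume $W(A^*)=W(A)^*$ and $\operatorname{tr}AW(B)=\operatorname{tr}W(A)B$. For a real symmetric pair potential $v$,
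$$W(A)_{xy}=\delta_{xy}\sum_{x'}v_{xx'}A_{x'x'}-\alpha\,v_{xy}A_{xy}\tag{1}$$
gives the Hartree-Fock model when $\alpha=1$ and the reduced Hartree-Fock model when $\alpha=0$.

The supercell $(\mathbb Z/L\mathbb Z)^d\times\{1,\dots,b\}$ has $n=bL^d$ sites and contains $N=\nu L^d$ electrons, where $\nu$ is an integer with $1\le\nu<b$. A periodic operator with continuous Bloch matrices acts on $\mathbb C^n$ by restricting $k$ to the corresponding grid, and we keep the same letter for it. Projectors are orthogonal unless stated otherwise. The energy and the Fock operator of a projector $D$ of rank $N$ are
$$\mathcal E(D)=\operatorname{tr}hD+\tfrac12\operatorname{tr}DW(D),\qquad F(D)=h+W(D).$$
We write $W^\infty$ and $F^\infty$ for the same maps on the infinite lattice.

The $L^2$ gradient flow [1, Eq. (19)] is
$$\varphi_i'=-F(D)\varphi_i+\sum_{j=1}^N\big(\varphi_j^*F(D)\varphi_i\big)\varphi_j,\qquad D=\sum_{i=1}^N\varphi_i\varphi_i^*.\tag{2}$$
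For any continuous Hermitian family $G_t$, let $U_t'=-G_tU_t$ with $U_0=1$. The projector on $U_t\operatorname{Ran}D_0$ solves
$$D'=-GD-DG+2DGD.\tag{3}$$
The flow (2) gives (3) with $G_t=F(D_t)$. Adding a scalar to $G_t$ does not change $D_t$.

The initial orbitals are obtained by orthonormalizing independent standard complex Gaussian vectors. Thus $D_0$ is uniformly distributed on the Grassmann manifold.

### B. The Annealed Flow and the Main Results

We define periodic operators $\bar U_t$ and $\Gamma_t$ on the infinite lattice by
$$\bar U'=-F^\infty(\Gamma)\bar U,\qquad\bar U_0=1,\qquad\Gamma=S(S+z)^{-1},\qquad S=\bar U\bar U^*,\tag{4}$$
where $z>0$ is fixed by $\operatorname{Tr}\Gamma=\nu$. This is a smooth differential equation on continuous invertible Bloch matrices. Its solution is global because $0\le\Gamma\le1$. With $\mu_t=-z'/(2z)$, it gives
$$\Gamma'=-(1-\Gamma)\big(F^\infty(\Gamma)-\mu_t\big)\Gamma-\Gamma\big(F^\infty(\Gamma)-\mu_t\big)(1-\Gamma),\qquad\Gamma_0=\nu/b.\tag{5}$$
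When $W=0$, $\Gamma_t$ is the Fermi-Dirac state at inverse temperature $2t$.

We use three hypotheses.

**(H1) Insulating solution.** There is a periodic projector $P$ with $\operatorname{Tr}P=\nu$ and $P=\mathbf 1(H<0)$, where $H=F^\infty(P)-\mu$ for some real $\mu$. The spectral gap of $H$ around $0$ is exactly $(-g/2,g/2)$, with $g>0$. We put $Q=1-P$.

**(H2) Stability.** There is $c>0$ such that, in all large supercells, every Hermitian $Z$ with $PZP=QZQ=0$ satisfies
$$2\operatorname{tr}|H|Z^2+\operatorname{tr}ZW(Z)\ge c\operatorname{tr}Z^2.$$

**(H3) Annealed convergence.** $F^\infty(\Gamma_t)\to F^\infty(P)$ as $t\to\infty$.

Hypothesis (H2) is the positivity of the Hessian at $P$. Hypothesis (H3) involves neither $L$ nor randomness, and it requires no rate. Below, $\|\cdot\|$ is the operator norm.

**Theorem 2.1.** *Assume (H1)–(H3) and put $t_*=g^{-1}\log n$. For large $L$, the supercell Hartree-Fock equations have a solution $P_L$ with $\|P_L-P\|\le Ce^{-cL}$. There is $\gamma>0$, and for each $\varepsilon\in(0,1/2)$ there is $c>0$, such that for large $L$ the flow (2) from random orbitals has the following properties with probability at least $1-n^{-c}$:*

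*(i) $\|F(D_t)-F^\infty(\Gamma_t)\|\le n^{-c}$ for all $t\ge0$;*

*(ii) $\|D_t-P_L\|\ge1-n^{-c}$ for $\varepsilon t_*\le t\le(1-\varepsilon)t_*$;*

*(iii) $\|D_t-P_L\|\le n^{-c}e^{-\gamma(t-(1+\varepsilon)t_*)}$ for $t\ge(1+\varepsilon)t_*$.*

**Remark 2.1.** During the interval in (ii), the Fock operator is already within a negative power of $n$ of its limit. Yet the occupied space still contains a vector almost orthogonal to the correct space.

**Theorem 2.2.** *Assume (H1). Assume also that, for some $0\le\kappa<g/2$,*
$$\operatorname{tr}AW(A)\ge-\kappa\operatorname{tr}A^2\tag{6}$$
*for all Hermitian $A$ in all large supercells. Then (H2) holds, and $P_L$ is the unique ground state for large $L$. Moreover, (H3) holds under either of the following conditions:*

*(a) $F^\infty(\Gamma_t)$ has a limit as $t\to\infty$;*

*(b) for almost every $k$, the distance between the $\nu$-th and $(\nu+1)$-th eigenvalues of $F^\infty(\Gamma_t)(k)$ has a positive infimum over $t\ge0$.*

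**Corollary 2.1.** *Assume (H1). The conclusions of Theorem 2.1 hold, and $P_L$ is the ground state, for the reduced Hartree-Fock model with any positive semidefinite periodic $v$ of finite range in each of these cases:*

1. *$d=1$ and $h$ is a nearest-neighbor chain of any period, with nonzero hoppings;*
2. *$b=2$ and $h_{12}(k)\not\equiv0$, in any dimension;*
3. *$b=3$ and $\operatorname{Im}(h_{12}h_{23}h_{31})(k)\not\equiv0$, in any dimension.*

*The same is true for a general $W$, including exchange, if (6) holds with $\kappa<g/2$ and $\|W^\infty(\Gamma-P)\|\le\kappa$ for all periodic $0\le\Gamma\le1$.*

## III. CONVERGENCE FROM RANDOM ORBITALS

We write $\|A\|_2$ and $\|A\|_1$ for the Hilbert-Schmidt and trace norms, and
$$|A|_\infty=\max_{x,y}|A_{xy}|,\qquad[A]=\max_x|Ae_x|.$$
Finite range gives $\|W(A)\|\le C|A|_\infty$. It also shows that $W$ is bounded for $\|\cdot\|_2$ and has rank $O(n)$. By duality, $W$ is bounded for $\|\cdot\|_1$.

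Constants do not depend on $L$, which is always taken large. In the expressions $e^{Ct}$ and $n^{Ca}$, the constant $C$ depends only on the model. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

We use three standard facts.

- **(F1)** An $n'\times n''$ matrix of independent complex Gaussians of variance $1/n$, with $cn\le n''\le n'/(1+c)$ and $n'\le n$, has all its singular values in a fixed interval $[c',C]\subset(0,\infty)$ w.o.p. This follows from the limits of the extreme singular values [15] and Gaussian concentration.
- **(F2)** For a standard complex Gaussian vector $\xi$, we have $\mathbb P(|\xi^*M\xi-\operatorname{tr}M|>s)\le C\exp(-c\min(s^2/\|M\|_2^2,\,s/\|M\|))$ [16].
- **(F3)** A function of $D_0$ that is $K$-Lipschitz for $\|\cdot\|_2$ deviates from its mean by more than $s$ with probability at most $C\exp(-cns^2/K^2)$ [17].

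### A. Linear Case

In the first two lemmas, $H$ is any Hermitian matrix, $B_t$ is Hermitian and continuous, and $U_t'=-(H+B_t)U_t$ with $U_0=1$. The first lemma is a form of the classical roughness of exponential dichotomies [18].

**Lemma 3.1.** *Suppose that $H$ has no spectrum in $(-g/2,g/2)$ and that $\|B_t\|\le\eta\le g/4$ on $[0,T]$. Put $P=\mathbf 1(H<0)$, $Q=1-P$ and $\omega=g/2-2\eta$. Let $\Pi_t$ be the projector on $U_t\operatorname{Ran}P$, and $\Theta$ the projector on $U_T^*\operatorname{Ran}P$. For $0\le t\le T$:*

*(a) $\Pi_t$ and $\Theta$ are within $C\eta$ of $P$. The projector on $U_t\ker\Theta$ is within $C\eta$ of $Q$.*

*(b) The matrices $U_t(1-\Theta)$ and $U_t^*(1-\Pi_t)$ are within $C\eta(1+t)e^{-\omega t}$ of $e^{-tH}Q$. The matrices $\Theta U_t^{-1}$ and $U_t^{-1}\Pi_t$ are within the same distance of $e^{tH}P$. All four have norm at most $Ce^{-\omega t}$.*

*(c) Suppose that $|\Theta v|\ge\sigma|v|$ on a subspace of dimension $\operatorname{rank}P$. Then the projector on its image under $U_T$ is within $C(\eta+\sigma^{-1}e^{-2\omega T})$ of $P$.*

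**Proof.** If $v'=-(H+B)v$, the ratio $\varrho=|Qv|/|Pv|$ satisfies
$$\varrho'\le-g\varrho+\eta(1+\varrho)^2.\tag{7}$$
So the cone $|Qv|\le(4\eta/g)|Pv|$ is forward invariant. In the same way, the cone $|Pv|\le(4\eta/g)|Qv|$ is backward invariant. Since $\ker\Theta=U_T^{-1}\operatorname{Ran}Q$, this proves (a).

A solution in the second cone satisfies $|(Qv)'+HQv|\le2\eta|Qv|$. Gronwall's lemma and Duhamel's formula give the assertions of (b) for $U_t(1-\Theta)$. The other three cases are the same statement for the adjoint equation $y'=(H+B)y$ and for the two time-reversed equations.

By (b), $|(1-\Pi_T)U_Tv|\le Ce^{-\omega T}|v|$ and $|\Theta v|\le Ce^{-\omega T}|U_Tv|$. This proves (c). ∎

The next lemma is a variant of the logarithmic convexity argument of [19]. For a nonzero vector $v$, we write $\langle A\rangle=v^*Av/|v|^2$ and $\operatorname{Var}A=\langle A^2\rangle-\langle A\rangle^2$.

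**Lemma 3.2.** *If $v'=-(H+B)v$ and $f$ is nondecreasing and 1-Lipschitz, then*
$$\langle f(H)\rangle'\le-\operatorname{Var}f(H)+\|B\|^2.$$

**Proof.** For the spectral measure of $v$, the covariance of $f(H)$ and $H$ is at least $\operatorname{Var}f(H)$. The derivative is therefore at most $-2\operatorname{Var}f(H)+2\|B\|\sqrt{\operatorname{Var}f(H)}$. ∎

We also need an entrywise form of the deterministic equivalent of [12].

**Lemma 3.3.** *Let $U$ be a deterministic invertible matrix such that $S=UU^*$ has condition number at most $K$. Let $z>0$ satisfy $|\operatorname{tr}S(S+z)^{-1}-N|\le\theta n$. Then the projector $D$ on $U\operatorname{Ran}D_0$ satisfies, w.o.p.,*
$$|D-S(S+z)^{-1}|_\infty\le CK^2(n^{-1/3}+\theta).$$

**Proof.** The map $D_0\mapsto D$ is $C\sqrt K$-Lipschitz for $\|\cdot\|_2$. By (F3), it suffices to prove the bound for $\mathbb ED$ in operator norm.

Rescale so that the eigenvalues $s_i$ of $S$ lie in $[1,K]$, and work in its eigenbasis. Then $D$ has the law of the projector on the range of a matrix with rows $\sqrt{s_i}\,\xi_i^*$, where the $\xi_i\in\mathbb C^N$ are independent standard Gaussians. By phase invariance, $\mathbb ED$ is diagonal.

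Put $M=\sum_js_j\xi_j\xi_j^*$ and $M_i=M-s_i\xi_i\xi_i^*$. Then
$$D_{ii}=\frac{s_iq_i}{1+s_iq_i},\qquad q_i=\xi_i^*M_i^{-1}\xi_i.$$
By (F1), $M_i\ge cn$ w.o.p. By (F2) and interlacing, $q_i=q+O(n^{-1/3})$ w.o.p., where $q=\operatorname{tr}M^{-1}$.

Since $\operatorname{tr}D=N$, the numbers
$$\frac{s_iq}{1+s_iq}-\frac{s_i}{s_i+z}=\frac{s_i(qz-1)}{(1+s_iq)(s_i+z)}$$
have average $O(Kn^{-1/3}+\theta)$. They have a common sign, and their ratios are at most $K$. Each is therefore $O(K^2n^{-1/3}+K\theta)$. Taking expectations finishes the proof. ∎

### B. Nonlinear Case: Stability and the First Stage

From now on $H$ and $P$ are those of (H1). Their Bloch matrices are analytic. Hence the entries of $P$, $Q$ and $|H|$ decay exponentially, uniformly in $L$, and $J=F(P)-F^\infty(P)$ has norm $O(e^{-cL})$.

If $D$ solves (3) with $G=H+B$, then $E=D-P$ satisfies
$$E'=-|H|E-E|H|-QBP-PBQ+\mathcal N,\tag{8}$$
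$$\mathcal N=-(Q-P)BE-EB(Q-P)+2E(H+B)E.$$
For the gradient flow, $B=W(E)+J$. The linear part of (8) is then $-\mathcal LE$, where
$$\mathcal LE=|H|E+E|H|+QW(E)P+PW(E)Q.$$
We put $\bar B_t=F^\infty(\Gamma_t)-F^\infty(P)$. We multiply $\bar U_t$ by $e^{\mu t}$ and $z$ by $e^{2\mu t}$, so that $\bar U'=-(H+\bar B)\bar U$.

**Lemma 3.4.** *Assume (H1) and (H2). There are $\gamma,r_0>0$ with the following properties.*

*(a) The semigroup $e^{-t\mathcal L}$ has norm at most $Ce^{-\gamma t}$, both for $|\cdot|_\infty$ and for $\|\cdot\|$.*

*(b) There is a stationary projector $P_L$ with $\|P_L-P\|\le Ce^{-cL}$. If $\|D_0-P\|\le r_0$, then $\|D_t-P_L\|\le Ce^{-\gamma t}\|D_0-P_L\|$.*

*(c) If (H3) holds, then $\int\|\Gamma_t(k)-P(k)\|\,dk+\|\bar B_t\|\le Ce^{-\gamma t}$.*

**Proof.** We decrease $\gamma$ when necessary.

(a) The blocks $PEP$ and $QEQ$ evolve autonomously and decay at rate at least $g$. On the off-diagonal blocks, $\mathcal L$ is self-adjoint and uniformly positive by (H2). Hence $e^{-t\mathcal L}$ has norm at most $Ce^{-ct}$ for $\|\cdot\|_2$.

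Regard $\mathcal L$ as a matrix indexed by pairs of sites. Its entries are at most $Ce^{-c(|x-x'|+|y-y'|)}$. Summing the exponential series shows that the rows of $e^{-t\mathcal L}$ have exponentially weighted $\ell^1$ norms at most $e^{Ct}$. For large $C'$, the part of a row beyond distance $C't$ thus has $\ell^1$ norm at most $e^{-t}$. The rest has $O((1+t)^{2d})$ entries, so its $\ell^1$ norm is at most $C(1+t)^de^{-ct}$. This proves the bound for $|\cdot|_\infty$. The bound for $\|\cdot\|$ follows from Duhamel's formula, since $|H|\ge g/2$ and $\|W(E)\|\le C|E|_\infty$.

(b) Consider (8), with $B=W(E)+J$, on all Hermitian matrices. The constant forcing is $O(\|J\|)$. On the operator-norm ball of radius $r_1$, the map $\mathcal N$ vanishes at $0$ and has Lipschitz constant $C(r_1+\|J\|)$. By (a) and Duhamel's formula, solutions starting in a small ball stay small and approach each other exponentially. Comparing a solution with its time translates shows that they all converge to one equilibrium, of norm $O(\|J\|)$. Starting from $E=0$ shows that this equilibrium is $P_L-P$ for a projector $P_L$ of rank $N$.

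(c) Fix a small $\eta$, and choose $t_0$ such that $\|\bar B_t\|\le\eta$ for $t\ge t_0$. Let $\Pi_t$ be the projector on $\bar U_t\bar U_{t_0}^{-1}\operatorname{Ran}P$. We have $\Gamma\le S/z$ and $1-\Gamma\le zS^{-1}$. Lemma 3.1, applied for each $k$, gives
$$\operatorname{Tr}(1-\Pi)\Gamma\le Cz^{-1}e^{-gt/2},\qquad\operatorname{Tr}\Pi(1-\Gamma)\le Cze^{-gt/2}.$$
The two left sides are equal, so both are $O(e^{-gt/2})$. Their sum bounds $\operatorname{Tr}(\Gamma-\Pi)^2$. Consequently $\bar B=W^\infty(\Pi-P)+O(e^{-gt/4})$.

Apply (8) and (a) to $\Pi_t$ in the supercell, and let $L\to\infty$. For $e(t)=\|\Pi_t-P\|\le C\eta$, we obtain
$$e(t)\le\int_{t_0}^te^{-\gamma(t-s)}\big(C\eta\,e(s)+C_\eta e^{-gs/4}\big)\,ds.$$
For small $\eta$ this forces exponential decay of $e(t)$, and (c) follows. ∎

Let $H_\pm\ge0$ be the positive and negative parts of $H$. For parameters $a,\beta,\delta>0$, put
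$$t_1=a\log n,\qquad\eta=n^{-\beta}.$$
Let $\mathcal G_\lambda$ be the set of projectors of rank $N$ such that
$$|D-P|_\infty<\lambda\eta^2,\qquad\|DH_+D\|<\frac g2+\lambda\delta,\qquad\|(1-D)H_-(1-D)\|<\frac g2+\lambda\delta.\tag{9}$$
Such a projector may have many excited electrons and holes. They are, however, spread out in space and close to the band edges in energy.

**Proposition 3.1.** *For every small $a>0$ there is $\beta\in(0,a)$ such that, for every $\delta>0$, w.o.p.*
$$\sup_{t\le t_1}\|F(D_t)-F^\infty(\Gamma_t)\|\le n^{-1/(4d)},\qquad D_{t_1}\in\mathcal G_{1/2}.$$

**Proof.** Let $\bar D_t$ be the projector on $\bar U_t\operatorname{Ran}D_0$. The condition number of $S_t$ and the Lipschitz constant of $k\mapsto\Gamma_t(k)$ are at most $Ce^{Ct}$. Replacing $k$-integrals by sums therefore costs $Ce^{Ct}/L$. Lemma 3.3, applied on a time grid of step $1/n$, gives w.o.p.
$$|\bar D_t-\Gamma_t|_\infty\le Ce^{Ct}n^{-1/(3d)},\qquad t\le t_1.$$
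It follows that
$$\|F(D_t)-F^\infty(\Gamma_t)\|\le C\|D_t-\bar D_t\|+Ce^{Ct}n^{-1/(3d)}.$$
Both $D_t$ and $\bar D_t$ solve (3), with these two Fock operators and the same initial value. By Gronwall's lemma, for small $a$ both $\|F(D_t)-F^\infty(\Gamma_t)\|$ and $\|D_t-\bar D_t\|$ are at most $n^{-1/(4d)}$ on $[0,t_1]$. With Lemma 3.4(c), this gives the first condition in (9) for any $\beta<\min(a,\gamma a/2,1/(8d))$.

It remains to prove the two band-edge conditions, and we may do so for $\bar D_{t_1}$. Put $\delta'=\delta/8$ and $t=t_1$. The space $\operatorname{Ran}\mathbf 1(H\le g/2+\delta')$ has dimension $N'\ge(1+c)N$, because $g/2$ is a band edge. Choose a fixed $t_0$ with $\int_{t_0}^\infty\|\bar B\|^2\le\delta'$. By Lemma 3.2, solutions of $v'=-(H+\bar B)v$ that lie in this space at time $t_0$ keep $\langle H\rangle\le g/2+2\delta'$. Since $\|\bar B\|$ is integrable, $\bar U_t$ has at least $N'$ singular values above $ce^{-(g/2+2\delta')t}$.

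The corresponding right singular vectors are deterministic. By (F1), w.o.p.
$$|\bar U_tv|\ge ce^{-(g/2+2\delta')t}|v|\qquad\text{for all }v\in\operatorname{Ran}D_0.$$
Along each such solution, $\int_0^t\langle H\rangle\le(g/2+2\delta')t+C$.

By Lemma 3.2, $\int_0^\infty\operatorname{Var}H\le C$. So there is $s\in[t-\sqrt t,t]$ at which $\operatorname{Var}H\le C/\sqrt t$. The same lemma gives $\langle H\rangle_u\ge\langle H\rangle_s-o(1)$ for $\sqrt t\le u\le s$. Hence $\langle H\rangle_s\le g/2+2\delta'+o(1)$.

Since $\langle H_+\rangle\le\max(\langle H\rangle,0)+\sqrt{\operatorname{Var}H}$, the same bound holds for $\langle H_+\rangle_s$. Lemma 3.2 carries it to time $t$, uniformly in $v$. This is the second condition in (9). The third is the same statement for $-H$ and the uniformly distributed space $\ker D_0$, which evolves by the adjoint equation. ∎

### C. Delocalization of the Excitations

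Fix $\varepsilon$ and put $T=(1+\varepsilon/2)t_*$. We choose the parameters in the following order.

1. Take $a\le\varepsilon/(2g)$ so small that every exponent $Ca$ below is at most $\varepsilon/10$.
2. Take $\beta$ from Proposition 3.1.
3. Take $\delta$, independent of $L$, so small that $e^{5\delta T}\le\eta^{-1/6}$.

In this subsection the time origin is moved to $t_1$. We use the notation of Lemma 3.1, with $B_t=F(D_t)-F^\infty(P)$.

**Proposition 3.2.** *Every solution of the gradient flow with $D_0\in\mathcal G_1$ satisfies, for $0\le t\le T$,*
$$\|B_t\|\le C\eta,\qquad[D_t-P]\le\eta^{2/3},\tag{10}$$
$$\|U_t^{-1}D_t\|+\|(1-D_t)U_t\|\le Ce^{(g/2+2\delta)t},\tag{11}$$
$$[D_0(1-\Theta)U_t^*]\le C(1+t)^d\eta\,e^{-gt/2}.\tag{12}$$
*Moreover, the variation $Z_t$ of $D_t$ caused by a variation $Z_0$ of $D_0$ satisfies*
$$\|Z_t\|_2\le e^{(g+5\delta)t}\|Z_0\|_2.\tag{13}$$

**Proof.** Consider the largest initial subinterval of $[0,T]$ on which $|E_t|_\infty\le\eta$. There $\|B_t\|\le C\eta$, and we note that $\eta T\to0$. Lemma 3.2 and its adjoint version give
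$$\|D_tH_+D_t\|\le g/2+2\delta,\qquad\|(1-D_t)H_-(1-D_t)\|\le g/2+2\delta.\tag{14}$$
Integrating $(\log|v|)'=-\langle H+B\rangle$ on $\operatorname{Ran}D_t$, and the analogous identity for adjoint solutions on $\ker D_t$, gives (11).

The vector $f=e^{-t(H-g/2)}Qe_x$ has norm at most $1$. The splitting used in Lemma 3.4(a) shows that its $\ell^1$ norm is at most $C(1+t)^{d/2}$. Since $Pf=0$,
$$|D_0f|^2=f^*E_0f\le C(1+t)^d\eta^2.$$
The same bound holds for $|(1-D_0)e^{t(H+g/2)}Pe_x|^2$. By Lemma 3.1(b),
$$[D_0U_t^*(1-\Pi_t)]+[(1-D_0)U_t^{-1}\Pi_t]\le C(1+t)^d\eta\,e^{-gt/2}.\tag{15}$$

Now $E_t=D_tQ-(1-D_t)P$ and $\|\Pi_t-P\|\le C\eta$. Also,
$$D_t(1-\Pi_t)=(U_t^{-1}D_t)^*\,D_0U_t^*(1-\Pi_t),$$
$$(1-D_t)\Pi_t=(1-D_t)U_t\,(1-D_0)U_t^{-1}\Pi_t.$$
Thus (11) and (15) give $[E_t]\le C(1+T)^de^{2\delta T}\eta\le\eta^{2/3}$.

In (8), we have $|\mathcal N|_\infty\le C(\|B\|[E]+[E]^2)\le C\eta^{4/3}$. Lemma 3.4(a) then yields $|E_t|_\infty\le C\eta^{4/3}<\eta/2$. The subinterval is therefore all of $[0,T]$. This proves (10) and (11), and (12) is obtained in the same way as (15).

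To prove (13), write $Z=\zeta+\zeta^*$ with $\zeta=(1-D)ZD$. Linearizing (3) gives
$$\tfrac12\big(\|Z\|_2^2\big)'=-2\operatorname{tr}\zeta^*G\zeta+2\operatorname{tr}\zeta G\zeta^*-\operatorname{tr}ZW(Z),\qquad G=H+B.\tag{16}$$
Put $\tilde\zeta=Q\zeta P$ and $\tilde Z=\tilde\zeta+\tilde\zeta^*$. Then $\zeta-\tilde\zeta=-E\zeta+Q\zeta E$, and so
$$\sum_{|x-y|\le r}|(\zeta-\tilde\zeta)_{xy}|^2\le C[E]^2\|\zeta\|_2^2.$$
Only these entries enter $W$. Applying (H2) to $\tilde Z$, we get
$$-\operatorname{tr}ZW(Z)\le2\operatorname{tr}\zeta^*H_+\zeta+2\operatorname{tr}\zeta H_-\zeta^*+C[E]\,\|\zeta\|_2^2.$$
The right side of (16) is therefore at most
$$2\operatorname{tr}\zeta^*H_-\zeta+2\operatorname{tr}\zeta H_+\zeta^*+C\eta^{2/3}\|\zeta\|_2^2.$$
By (14) and $\|Z\|_2^2=2\|\zeta\|_2^2$, this is at most $(g+5\delta)\|Z\|_2^2$. ∎

### D. The Last Excitation

We return to the original time origin. For $s\in\{0,t_1\}$, let $U_t$ now denote the propagator of $H+B$ from time $s$ to time $t$. Let $\Theta^s$ be the projector on $U_{t_1+T}^*\operatorname{Ran}P$, and put
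$$\sigma^s=\min\{|\Theta^sv|:\ v\in\operatorname{Ran}D_s,\ |v|=1\}.$$
If $\Theta^0$ were independent of $D_0$, then $\sigma^0$ would be of order $1/n$. In fact $\Theta^s$ depends on the whole trajectory. The next result shows that this dependence does not change the exponent.

**Proposition 3.3.** *With probability at least $1-n^{-c}$,*
$$\sigma^{t_1}\ge cn^{-1-\varepsilon/4},\qquad\sigma^0\le Cn^{-1+\varepsilon/4}.$$

**Proof.** *Step 1: the law of $D_s$.* Let $p_s$ be the density of $D_s$ with respect to the uniform measure, so that $p_0=1$. By (16), the divergence of the vector field of the flow is
$$-2N\operatorname{tr}(1-D)F(D)+2(n-N)\operatorname{tr}DF(D)-\operatorname{trace}(\mathcal P_D\circ W),$$
where $\mathcal P_D(Z)=DZ+ZD-2DZD$. Since $W$ is bounded and has rank $O(n)$, the derivative of this expression in a direction $Z$ is at most $Cn\|Z\|_1$ in modulus. The linearized flow expands the trace norm by at most $e^{C|t|}$, in both time directions. Liouville's formula therefore gives
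$$|d\log p_s(Z)|\le n^{1+Ca}\|Z\|_1.\tag{17}$$

For $X\in\mathbb C^{n\times N}$ of full rank, let $D(X)$ be the projector on its range. Give $X$ the density proportional to $p_s(D(X))e^{-n\|X\|_2^2}$. Under the Gaussian measure, $D(X)$ and $X^*X$ are independent. Hence $D(X)$ has the law of $D_s$, and the singular values of $X$ still obey (F1). We start the flow from $D(X)$ at time $s$, and regard $\Theta=\Theta^s$ as a smooth function of $X$.

Let $\chi(X)$ be the product of $(1-n\operatorname{dist}(D_{t_1},\mathcal G_{1/2}))_+$ and a Lipschitz cutoff that confines the singular values of $X$ to a fixed compact subset of $(0,\infty)$. We can arrange that $0\le\chi\le1$, that $\chi=1$ w.o.p., and that $\chi$ is $n^2$-Lipschitz. On its support, $D_{t_1}\in\mathcal G_1$. All estimates below are made on this support.

*Step 2: the dependence of $\Theta$ on $X$.* A dot denotes a variation. We have $\dot\Theta=\Xi+\Xi^*$, where $\Xi=\Theta\dot\Theta(1-\Theta)$. Differentiating $\Theta U_{t_1+T}^{-1}Q=0$ gives
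$$\Xi=-\int_s^{t_1+T}\Theta U_t^{-1}\,W(Z_t)\,U_t(1-\Theta)\,dt,\qquad Z_t=\dot D_t.\tag{18}$$
After time $t_1$, each outer factor decays at rate $g/2$ by Lemma 3.1(b). Together they compensate the growth in (13), up to a factor $e^{5\delta T}\le n^a$. For $s=0$, the interval $[0,t_1]$ costs a further factor $n^{Ca}$. Hence
$$\|\Xi\|_2\le n^{Ca}\|\dot X\|_2.\tag{19}$$

For fixed matrices $M_1$ and $M_2$,
$$M_1W(Z)M_2=\sum_{|x-y|\le r}W(Z)_{xy}\,(M_1e_x)(e_y^*M_2).$$
As a real-linear map of $Z$, each term has rank at most two and norm at most $C|M_1e_x||M_2^*e_y|$. Summing by the Cauchy-Schwarz inequality and inserting the result in (18), we find that
$$\dot X\mapsto M_1\Xi M_2\quad\text{has trace norm at most}\quad n^{Ca}\|M_1\|_2\|M_2\|_2.\tag{20}$$

For $s=t_1$ there is an additional bound. Each row of $W(Z)$ has a bounded number of nonzero entries, so $\|W(Z)M\|_2\le C\|Z\|_2[M^*]$. Using (12) and (13) in (18), we obtain
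$$\|\Xi X\|_2\le C(1+T)^{d+1}e^{5\delta T}\eta\,\|\dot X\|_2\le\eta^{1/2}\|\dot X\|_2.\tag{21}$$

*Step 3: integration by parts.* Let $A=\Theta X$, with singular values $\sigma_1\le\dots\le\sigma_N$. Then $\sigma_1$ is comparable to $\sigma^s$. For $\tau>0$, and also for $\tau=0$ when $\sigma_1>0$, put
$$R=(A^*A+\tau^2)^{-1},\qquad V=AR,\qquad\tilde R=\Theta-VA^*,$$
$$m(\tau)=\tau\operatorname{tr}R,\qquad\Sigma(\tau)=\sum_j(\sigma_j^2+\tau^2)^{-1/2}.$$
The matrix $\tilde R$ vanishes on $\ker\Theta$ and has eigenvalues $\tau^2/(\sigma_j^2+\tau^2)$ on $\operatorname{Ran}\Theta$. Direct differentiation gives
$$\dot V=\tilde R(\dot X+\Xi X)R-V(\dot X+\Xi X)^*V+\Xi^*V.$$

We regard $V$ as a vector field on $\mathbb R^{2nN}$. The map $\dot X\mapsto\tilde R\dot XR$ has real trace $2m(\tau)^2$. The map $\dot X\mapsto V\dot X^*V$ is antilinear, so it has real trace zero. Thus
$$\operatorname{div}V=2m(\tau)^2+e,$$
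where $e$ collects the terms containing $\Xi$. Both $\|\tilde R\|_2\|R\|_2$ and $\|V\|_2^2$ are at most $\operatorname{tr}R$. By (20),
$$|e|\le n^{Ca}(\operatorname{tr}R+n).\tag{22}$$

The map $Y\mapsto\tilde RYR-VY^*V$ has trace norm at most $2m^2+2\|V\|_1^2\le4\Sigma^2$. For $s=t_1$, we use (21) for the first two terms of $e$ and (20) for the last. This gives
$$|e|\le4\eta^{1/2}\Sigma^2+n^{1+Ca}\Sigma.\tag{23}$$

For each of the Lipschitz weights $\psi\le\chi$ used below, integration by parts gives
$$\mathbb E\big[\psi(2m^2+e)+\nabla\psi\cdot V\big]=\mathbb E\Big[\psi\Big(2n\sum_j\frac{\sigma_j^2}{\sigma_j^2+\tau^2}-\nabla_X\log p_s\cdot V\Big)\Big].\tag{24}$$
In each application $V$ is polynomially bounded, and $\nabla\chi=0$ w.o.p. The terms containing $\nabla\chi$ are therefore $o(1)$.

*Step 4: the lower bound, with $s=t_1$.* Put $\tau_-=n^{-1-\varepsilon/4}$. Let $\mathcal T$ consist of the $O(\log n)$ numbers $2^i\tau_-$, $i\ge0$, up to the first one exceeding the upper bound on $\|X\|$. Put
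$$\mathcal M=\max_{\tau\in\mathcal T}\mathbb E\,\chi\,m(\tau)^2.$$
For $\tau\in\mathcal T$, choosing for each $j$ an element of $\mathcal T$ comparable to $\max(\sigma_j,\tau)$ gives $\Sigma(\tau)\le4\sum_{\tau'\in\mathcal T}m(\tau')$. Hence $\mathbb E\chi\Sigma^2\le C\mathcal M\log^2n$.

Take $\psi=\chi$ in (24), and use (17), (23) and $\|V\|_1\le\Sigma$. We get
$$2\mathcal M\le3n^2+C\eta^{1/2}(\log n)^2\mathcal M+n^{1+Ca}\sqrt{\mathcal M}.$$
Therefore $\mathcal M\le n^{2+Ca}$. If $\sigma_1\le\tau_-$, then $m(\tau_-)\ge1/(2\tau_-)$. It follows that
$$\mathbb P(\sigma_1\le\tau_-,\ \chi=1)\le4\tau_-^2\mathcal M\le n^{-\varepsilon/2+Ca}.$$

*Step 5: the upper bound, with $s=0$.* Put $\tau_+=n^{-1+\varepsilon/4}$. With $\psi=\chi$ and $\tau=\tau_+$, (22) and (24) give
$$2\,\mathbb E\chi m^2\le3n^2+n^{Ca}\big(\tau_+^{-1}\mathbb E\chi m+n\big).$$
Hence $\mathbb E\chi m(\tau_+)\le Cn$.

Now take $\tau=0$ and $\psi=\chi f(\sigma_1/\tau_+)$, where $f$ rises linearly from $0$ at $1/2$ to $1$ at $1$ and is constant elsewhere. In (24), $m(0)=0$ and the right side equals $2nN\,\mathbb E\psi$. Where $\sigma_1\ge\tau_+/2$, we have
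$$\|V\|_2^2=\operatorname{tr}R\le5m(\tau_+)/\tau_+.$$
By (19), the derivative of $f(\sigma_1/\tau_+)$ along $V$ is at most $n^{Ca}\tau_+^{-1}\|V\|_2\le n^{Ca}(\tau_+^{-2}+\operatorname{tr}R)$ in modulus. Together with (22), this gives
$$2nN\,\mathbb E\psi\le n^{1+Ca}/\tau_+.$$
Thus $\mathbb P(\sigma_1\ge\tau_+,\ \chi=1)\le n^{-\varepsilon/4+Ca}$. ∎

We can now complete the proof of the main theorem.

**Proof (Theorem 2.1).** We work on the events of Propositions 3.1 and 3.3. By (10) and Lemma 3.1(c),
$$\|D_{t_1+T}-P\|\le C\big(\eta+n^{1+\varepsilon/4}e^{-gT}\big)=C(\eta+n^{-\varepsilon/4}).$$
Since $t_1+T\le(1+\varepsilon)t_*$, Lemma 3.4(b) gives (iii).

For $t\le t_1$, assertion (i) is part of Proposition 3.1. For $t\ge t_1$, both Fock operators are within $n^{-c}$ of $F^\infty(P)$, by (10) and Lemma 3.4.

For (ii), the propagator from $0$ to $t_1$ maps $\ker\Theta^0$ onto $\ker\Theta^{t_1}$ and $\operatorname{Ran}D_0$ onto $\operatorname{Ran}D_{t_1}$. Its condition number is at most $n^{Ca}$, so
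$$0<\sigma^{t_1}\le n^{-1+\varepsilon/4+Ca}.$$
Move the time origin to $t_1$. Let $\Omega_t$ be the oblique projector on $\operatorname{Ran}D_t$ along $U_t\ker\Theta$. Its norm is the inverse of the least distance from a unit vector of its range to its kernel. In particular, $\|\Omega_0\|=1/\sigma^{t_1}$.

Since $\Omega_t=U_t\Omega_0U_t^{-1}=D_t+D_t\Omega_t(1-D_t)$, we have
$$\Omega_0=U_t^{-1}D_tU_t+U_t^{-1}D_t\,\Omega_t\,(1-D_t)U_t.$$
By (3), $(U_t^{-1}D_tU_t)'=-2U_t^{-1}D_tG_t(1-D_t)U_t$. Hence (11) gives $\|\Omega_0\|\le Ce^{(g+4\delta)t}\|\Omega_t\|$.

For $t\le(1-\varepsilon)t_*$, this forces $\|\Omega_t\|\ge n^{\varepsilon/2}$. By Lemma 3.1(a), $\operatorname{Ran}D_t$ then contains a unit vector $v$ with $|Pv|\le n^{-\varepsilon/2}+C\eta$. Finally, $\|D_t-P\|\ge1-|Pv|$ and $t_1\le\varepsilon t_*$, which proves (ii). ∎

## IV. TRIANGULAR FLOWS

The triangular flow [1, Eq. (44)] is
$$\varphi_i'=-F\varphi_i+2\sum_{j<i}(\varphi_j^*F\varphi_i)\varphi_j+(\varphi_i^*F\varphi_i)\varphi_i,\qquad F=F(D).\tag{25}$$
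It has the same projector $D_t$ as (2). In addition, for every $p$, the span of its first $p$ orbitals is transported by $U_t$. For linear problems, [1, Theorem 4.1] states that this span converges at a rate given by the $p$-th gap. The following theorem is a self-consistent counterpart with explicit dependence on the size of the system.

**Theorem 4.1.** *Assume (H1)–(H3). Suppose that $H$ has another spectral gap, of width $g^\flat$, above its first $\nu^\flat$ bands, where $1\le\nu^\flat<\nu$. Let $P^\flat$ be the projector on these bands and put $p=\nu^\flat L^d$. Let $D_t^\flat$ be the projector on the first $p$ orbitals of (25), started from random orbitals. For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for large $L$, with probability at least $1-n^{-c}$,*
$$\|D_t^\flat-P^\flat\|\le n^{-c}\qquad\text{for all }t\ge(1+\varepsilon)\frac{\log n}{g^\flat}.$$
*On the same event, $D_t^\flat$ converges to the projector on the first $p$ eigenvectors of $F(P_L)$.*

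If $g^\flat>g$, this cluster is thus resolved before the whole occupied space has converged.

**Proof.** Apply Proposition 3.1 with a small $a$ and with $\delta\le g^\flat/2$. Since $H_-\ge(g/2+g^\flat)P^\flat$, the last condition in (9) gives $\|P^\flat(1-D_{t_1})\|\le1-c$. So $P^\flat D_{t_1}$ has $p$ singular values bounded below.

By Theorem 2.1(i) and Lemma 3.4(c), $\|B_t\|\le n^{-c}$ for all $t\ge t_1$. Apply Lemma 3.1 from time $t_1$, with $H$ shifted to the middle of the lower gap and with horizon $(1+\varepsilon/2)(\log n)/g^\flat$. The resulting projector $\Theta^\flat$ is within $Cn^{-c}$ of $P^\flat$.

Condition on $D_0$. This fixes the path of Fock operators, the propagator $U_{t_1}$ from time $0$, and $\Theta^\flat$. Let $\Phi$ be a matrix whose columns form an orthonormal basis of $\operatorname{Ran}D_0$. Conditionally, $\operatorname{Ran}D_0^\flat$ has the law of $\operatorname{Ran}\Phi Y$, where $Y$ is a standard complex Gaussian $N\times p$ matrix.

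The matrix $\Theta^\flat U_{t_1}\Phi$ has $p$ singular values above $n^{-Ca}$. The least singular value of a standard complex Gaussian $p\times p$ matrix is below $u$ with probability at most $pu^2$ [20]. Also, $\|U_{t_1}\Phi Y\|\le n^{1/2+Ca}$ w.o.p. For small $a$, it follows that with probability at least $1-n^{-c}$,
$$|\Theta^\flat v|\ge n^{-1-\varepsilon/4}|v|\qquad\text{for all }v\in\operatorname{Ran}D_{t_1}^\flat.$$

Lemma 3.1(c) gives the desired bound at the end of the horizon, and (7) preserves it afterwards. For the last assertion, use (7) with $F(P_L)$, suitably shifted, in place of $H$. The perturbation then tends to zero. ∎

## V. CONVEX MODELS AND AN EXAMPLE

### A. Convergence of the Annealed Flow

**Proof (Theorem 2.2).** Hypothesis (H2) follows from $|H|\ge g/2$ and (6), so Lemma 3.4(b) provides $P_L$. The operator $F(P_L)-\mu$ commutes with $P_L$ and is exponentially close to $H$. Expanding the energy around $P_L$ therefore gives
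$$\mathcal E(D)-\mathcal E(P_L)\ge\tfrac12\big(g-\kappa-o(1)\big)\|D-P_L\|_2^2.$$
So $P_L$ is the unique ground state.

Letting $L\to\infty$ shows that (6) also holds for the trace per cell. Put $G_t=H+\bar B_t$. By (5) and $\operatorname{Tr}\Gamma'=0$, the energy per cell of $\Gamma_t$ has derivative
$$-2\operatorname{Tr}\big|(1-\Gamma)^{1/2}(F^\infty(\Gamma)-\mu_t)\Gamma^{1/2}\big|^2\le-\tfrac12\operatorname{Tr}(\Gamma')^2.$$
This energy is therefore nonincreasing, and $\int_0^\infty\|G_t'\|^2dt<\infty$.

We claim that, for almost every $k$,
$$\log\big\|{\textstyle\bigwedge^\nu}\bar U_t(k)\big\|\ge-\int_0^t\operatorname{tr}G_s(k)P(k)\,ds-o(t).\tag{26}$$
Let $\hat G_t$ be the generator induced by $G_t(k)$ on $\bigwedge^\nu\mathbb C^b$. Its lowest eigenvalue $\lambda_t$ is at most $\operatorname{tr}G_t(k)P(k)$. Consider a solution of $v'=-\hat G_tv$.

In case (b), $\lambda_t$ is simple and separated from the other eigenvalues by some $c(k)>0$. The quantity $q=\langle\hat G_t\rangle-\lambda_t$ satisfies $\operatorname{Var}\hat G_t\ge q(c-q)$, and hence
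$$q'\le-2q(c-q)+2\|\hat G_t'\|.$$
In case (a), take $q=\langle\hat G_\infty\rangle-\lambda_\infty$, and let $c>0$ be such that $\hat G_\infty$ has no eigenvalue in $(\lambda_\infty,\lambda_\infty+c)$. Lemma 3.2 gives
$$q'\le-q(c-q)+\|\hat G_t-\hat G_\infty\|^2.$$
In both cases, a solution with $q=0$ at a sufficiently late time keeps $q\le c/2$ and has $q\to0$. For this solution $\log|v(t)|=-\int_0^t\lambda_s\,ds+o(t)$, which proves (26).

Now consider
$$\Psi(t)=\operatorname{Tr}\log(S_t+z_t)-(b-\nu)\log z_t.$$
Its partial derivative in $z$ vanishes because $\operatorname{Tr}\Gamma=\nu$. Hence $\Psi'=-2\operatorname{Tr}G\Gamma$. Keeping only the $\nu$ largest eigenvalues of each $S_t(k)$ gives
$$\Psi(t)\ge2\int\log\big\|{\textstyle\bigwedge^\nu}\bar U_t(k)\big\|\,dk.$$
Both sides of (26), without the error term, are $O(t)$ uniformly in $k$. Fatou's lemma then yields
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{Tr}G_s(\Gamma_s-P)\,ds\le0.\tag{27}$$

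With $E=\Gamma-P$, we have $\operatorname{Tr}HE\ge\frac g2\big(\operatorname{Tr}Q\Gamma+\operatorname{Tr}P(1-\Gamma)\big)\ge\frac g2\operatorname{Tr}E^2$. By (6),
$$\operatorname{Tr}GE=\operatorname{Tr}HE+\operatorname{Tr}EW^\infty(E)\ge(g/2-\kappa)\operatorname{Tr}E^2.$$
So (27) shows that $\operatorname{Tr}E^2\to0$ along a sequence of times. The excess energy per cell is nonincreasing, and therefore tends to zero. It is at least $\frac12(g-\kappa)\operatorname{Tr}E^2$, which proves (H3). ∎

**Proof (Corollary 2.1).** In the three reduced Hartree-Fock cases, (6) holds with $\kappa=0$. Moreover, $F^\infty(\Gamma_t)(k)=h(k)+u_t$, where $u_t$ is a bounded real diagonal matrix. By compactness, condition (b) holds if, for almost every $k$, the matrix $h(k)+u$ has simple eigenvalues for every real diagonal $u$.

For a chain, a double eigenvalue forces the transfer matrix over one period to equal $e^{ik}$ times the identity. Its determinant depends only on the hoppings, so at most two values of $k$ are possible.

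For $b=2$, a double eigenvalue forces $h_{12}(k)=0$. For $b=3$, a multiple eigenvalue $\lambda$ makes $h(k)+u-\lambda$ Hermitian of rank at most one, so $(h_{12}h_{23}h_{31})(k)$ is real. In both cases $k$ is a zero of a nonzero trigonometric polynomial, and these zeros form a null set.

In the weak-coupling case, Weyl's inequality keeps the gap above $g-2\kappa$. ∎

### B. A Model with Non-Global Minima

The following example shows that Theorem 2.1 does not come from an absence of non-global local minima.

Take $b=3$, $\nu=1$ and any $d$. In each cell put $u_j(x)=e^{2\pi ijx/3}/\sqrt3$ for $j=0,1,2$. Let $h$ act within each cell, with eigenvalues $0,1,9$ on $u_0,u_1,u_2$. Let $W(A)=12\operatorname{diag}A$.

The projector $P$ on all the vectors $u_0$ has constant density, so it satisfies (H1) with $g=1$. The product $h_{12}h_{23}h_{31}=(-5+4\sqrt3\,i)^3/27$ is not real. Thus Corollary 2.1 applies, with $P_L=P$.

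**Proposition 5.1.** *In every supercell of this model, the projector $D^\sharp$ obtained from $P$ by replacing $u_0$ with $u_1$ in one cell is a local minimizer, and $\mathcal E(D^\sharp)=\mathcal E(P)+1$.*

**Proof.** Let $D$ be close to $D^\sharp$, and let $u_0,u_1,u_2$ refer to the modified cell. By the theory of principal angles, $\operatorname{Ran}D$ has an orthonormal basis $\cos\theta_j\,f_j+\sin\theta_j\,f_j'$, with orthonormal $f_j\in\operatorname{Ran}P$ and orthonormal $f_j'\in\operatorname{Ran}Q$. We may suppose that $\theta_1$ is close to $\pi/2$, and that $f_1$ and $f_1'$ are close to $u_0$ and $u_1$ up to phases.

Put $c_1=\cos\theta_1$ and $s^2=\sum_{j\ge2}\sin^2\theta_j$. Let $\rho^2$ be the trace of $D$ on the third band, and put
$$\xi=|u_1^*Du_0+u_2^*Du_1+u_0^*Du_2|.$$
The discrete Fourier transform in the modified cell gives $\sum_x(D_{xx}-\frac13)^2\ge\frac23\xi^2$. Therefore
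$$\mathcal E(D)-\mathcal E(P)=\operatorname{tr}hD+6\sum_x\big(D_{xx}-\tfrac13\big)^2\ge1-c_1^2+s^2+8\rho^2+4\xi^2,$$
and the left side equals $1$ at $D^\sharp$.

As $D\to D^\sharp$, we have $|u_1^*Du_0|\ge(1-o(1))c_1-o(1)s$. The other two terms in $\xi$ have modulus at most $\rho$. By the Cauchy-Schwarz inequality,
$$(1-o(1))c_1^2\le\big(\xi+2\rho+o(1)s\big)^2\le\big(\tfrac34+o(1)\big)\big(4\xi^2+8\rho^2+s^2\big).$$
Thus $\mathcal E(D)\ge\mathcal E(D^\sharp)$ near $D^\sharp$. ∎

Local minimizers of an analytic function are stable for its gradient flow, by the Łojasiewicz inequality [21]. In every supercell of this model, a nonempty open set of initial orbitals therefore never reaches the ground state. Nevertheless, random orbitals converge to it with probability tending to one, with the transition at time $(1+o(1))\log N$.

## VI. CONCLUSION

For finite-range lattice insulators satisfying (H1)–(H3), the $L^2$ gradient flow from random orbitals selects the solution predicted by an equation on one unit cell. Its convergence time is asymptotic to $g^{-1}\log N$. At leading order, the interaction enters this time only through the self-consistent gap. The triangular flow separates lower groups of bands within times set by their own gaps.

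Several questions remain open. Hypothesis (H3) is proved only under the conditions of Theorem 2.2. Even for convex models, we have not excluded a mean field that oscillates forever through band crossings. The constants depend on the discretization of the unit cell and on the range of the interaction, so neither the continuum limit nor the unscreened Coulomb potential is covered. Finally, the proof uses the linear transport of the occupied space in (3), and it does not apply to the preconditioned $H^1$ flow of [1].
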